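# Recognizing an Undominated Borda Vote Is coNP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal dominance lets a voter act under uncertainty without probabilities: she keeps her vote unless another vote dominates it. Lev, Meir, Obraztsova and Polukarov showed that two votes can be compared in polynomial time when beliefs are given by pivot graphs, and left open the complexity of checking that a vote is undominated.

We prove that this problem is coNP-complete for the Borda rule, even for a single, complete pivot graph. Hence recognizing weakly undominated Borda votes, with a fixed tie-breaking order and no information about the other votes, is coNP-complete for every fixed number $n\ge3$ of voters. For the complete graph and strict preferences, we locate the threshold exactly. If the vote ranks $d$ of the $m$ candidates above the voter's favorite, the problem is polynomial for $d\le1$ and coNP-complete for each fixed $d\ge2$. It can be solved in time $2^{O(\sqrt{dm})}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for regularly growing $d$ between $3$ and a small constant fraction of $m$.

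## Introduction

A basic requirement of a rational agent is that she does not use a dominated action. In voting this requirement is attractive, since it needs only an ordinal preference and a set of states that the voter considers possible. It has therefore served as a basis for models of bounded rationality (Conitzer, Walsh, and Xia 2011; Meir, Lev, and Rosenschein 2014).

Lev et al. (2019) describe a voter's beliefs by nested *pivot graphs*, whose edges are the ties she may be able to decide. They explain several voting heuristics as rules that move to an undominated vote whenever the current vote is dominated. They also give a polynomial-time test of whether one given vote dominates another. To know when to stop, however, a voter must compare her vote with all others, and under Borda there are $m!$ votes. Lev et al. leave the complexity of this task open.

**Voting without Information.** One might expect any hardness to come from complicated beliefs. We study the opposite case, in which every tie is possible. The input is then a single permutation, which records how the vote rearranges the voter's true ranking. We show that this permutation can encode an arbitrary Boolean formula.

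**Contribution.** Call the number of candidates ranked above the voter's favorite the *depth* of a vote. For Borda, strict preferences and the complete pivot graph, we obtain two main results.

First, **recognizing undominated votes is coNP-complete at every fixed depth $d\ge2$**, and polynomial at depths $0$ and $1$ (Theorem 13). This answers the open question. It also shows that the two topological conditions of Lev et al., being cliqued and being upward closed, do not make the problem tractable.

Second, we determine **the exponent of the running time**. Time $2^{O(\sqrt{dm})}$ suffices. Under the Exponential Time Hypothesis (ETH), time $2^{o(\sqrt{dm})}$ does not, for any regularly growing depth $3\le d\le\varepsilon m$, where $\varepsilon>0$ is an absolute constant (Theorem 14). With unrestricted depth, the complexity under ETH is thus $2^{\Theta(m)}$.

It follows that, unless P = NP, the complete pivot graph justifies no polynomial-time heuristic for Borda. In contrast, upward-closed beliefs with cliques of bounded size admit a polynomial-time test (Proposition 5).

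**Related Work.** The closest complexity results are due to Conitzer, Walsh, and Xia (2011). When the other votes are known as partial orders, they show that both comparing two Borda votes and deciding whether the truthful vote is dominated are NP-hard. With no information, they show that the truthful Borda vote is never dominated. Our lower bounds concern an arbitrary vote in this no-information setting, where comparing two votes is easy.

Dey (2017) studies further manipulation problems with partial votes. Elkind et al. (2017) study weak dominance in $k$-Approval when the other voters have given strategy sets. Borda manipulation by two voters with full information is NP-hard (Betzler, Niedermeier, and Woeginger 2011; Davies et al. 2011). In all these problems the input describes the other voters, whereas ours contains no such description.

Iterated elimination of weakly dominated votes under scoring rules is studied by Buenrostro, Dhillon, and Vida (2013) and by Basteck (2021). Our result implies that, for Borda with many candidates, it is already hard to tell whether a vote survives the first round.

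## Model

There are $n$ voters and a set $C$ of $m$ candidates. A *Borda vote* is a bijection $a:C\to\{0,\dots,m-1\}$, where $a(c)$ is the score given to $c$. We fix one voter, with a strict preference $c_1\succ\dots\succ c_m$. A *state* $s$ is the sum of the other votes. The winner $f(s,a)$ maximizes $s+a$, with ties broken by a fixed order.

### Ordinal dominance and pivot graphs

We follow Lev et al. (2019). An *information set* is a set $S$ of states. Vote $b$ *$S$-dominates* vote $a$ if $f(s,b)\succeq f(s,a)$ for all $s\in S$, strictly for some $s\in S$. Given nested sets $S_1\subseteq\dots\subseteq S_k$, vote $b$ *ordinally dominates* $a$ if it $S_j$-dominates $a$ for some $j$. This is a strict partial order. A vote is *undominated* if no vote ordinally dominates it; mixed votes are not considered. An *OD equilibrium* is a profile in which every voter's vote is undominated.

The *pivot graph* of $S$ joins distinct candidates $x,y$ if $f(s,a)=x$ and $f(s,b)=y$ for some $s\in S$ and some votes $a,b$. The set $S$ has the *Sharp Pivot Property* (SPP) if, for every edge $\{x,y\}$, such a state exists for *all* votes $a,b$ with
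$$a(x)-a(y)>b(x)-b(y).$$
Like Lev et al., we assume SPP and take the pivot graphs $(H_1,\dots,H_k)$ as input. The structure consisting of one complete graph is denoted $\mathcal H^{all}$.

### Shifts

The *position* of $c$ in $a$ is $m-1-a(c)$, so the top position is $0$. The *depth* of $a$ is the position of $c_1$. When $a$ is replaced by $b$, the position of $c$ increases by the *shift* $\delta(c)=a(c)-b(c)$. We say that $c$ *climbs* if $\delta(c)<0$ and *drops* if $\delta(c)>0$.

The following lemma restates the comparison test of Lev et al.

**Lemma 1.** *Let $S$ have SPP. Then $b$ $S$-dominates $a$ if and only if $\delta(x)\le\delta(y)$ for every edge $\{x,y\}$ with $x\succ y$, and at least one of these inequalities is strict.*

*Proof.* If replacing $a$ by $b$ changes the winner from $x$ to $y$ in some state of $S$, then $\{x,y\}$ is an edge and $\delta(x)>\delta(y)$. SPP is the converse of this implication. The condition therefore says that some change of winner is possible, and that every possible change benefits the voter. ∎

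Shifts sum to zero. Hence, under $\mathcal H^{all}$, vote $b$ dominates $a$ exactly when
$$b\ne a\quad\text{and}\quad\delta(c_1)\le\delta(c_2)\le\dots\le\delta(c_m).\tag{1}$$
In that case $c_1$ climbs, and if $a$ has depth $d$ then every shift is at least $-d$.

**Example 2.** Let $m=2\ell\ge4$, and consider the vote
$$c_{\ell+1},\,c_1,\,c_{\ell+2},\,c_2,\,\dots,\,c_{2\ell},\,c_\ell$$
under $\mathcal H^{all}$. In a dominating vote, $c_1$ climbs and displaces $c_{\ell+1}$. By (1), $c_{2\ell}$ then drops and displaces $c_\ell$. So there is exactly one dominating vote, and it swaps all $\ell$ consecutive pairs.

If we exchange $c_\ell$ and $c_{\ell+1}$ in the original vote, it becomes undominated. Indeed, $c_\ell$ would have to drop, and so would $c_{\ell+1}$, which is already last.

### The uninformed voter

Dominance under $\mathcal H^{all}$ coincides with ordinary weak dominance, even in very small electorates.

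**Lemma 3.** *For $m\ge5$ and $n\ge3$, the set of all states has SPP and a complete pivot graph.*

*Proof.* Take distinct $x,y$ and votes $a,b$ with
$$\alpha=a(y)-a(x)<\beta=b(y)-b(x).$$
Let $g=\alpha$ if ties favor $x$ over $y$, and $g=\beta$ otherwise. If $s(x)-s(y)=g$, then $x$ beats $y$ under $a$, and $y$ beats $x$ under $b$. It suffices to produce this gap while preventing any third candidate from winning.

Write $\{x,y\}=\{u,v\}$, so that we need $s(u)-s(v)=|g|\in\{1,\dots,m-1\}$. Let $n-3$ voters put $u,v$ in the top two positions, in alternating orders, beginning with $u$ first. This leaves a gap $g'\in\{|g|-1,|g|\}$ for the two remaining voters to produce. They rank the third candidates in mutually opposite orders, and give $(u,v)$ the following scores.

| Gap | First vote | Second vote |
|---|---|---|
| $g'=0$ | $(m-1,\ m-2)$ | $(m-2,\ m-1)$ |
| $g'=1$ | $(m-1,\ m-3)$ | $(m-2,\ m-1)$ |
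| $g'\ge2$ | $(m-1,\ m-2)$ | $(m-1,\ m-g')$ |

In the first row, $u$ receives $2m-3$ points and each third candidate receives $m-3$. In the last row, $u$ receives $2m-2$ and each third candidate at most $m-2$. One vote cannot close these leads.

The middle row is like the first, except that the candidate $z$ ranked second in the first vote receives $m-2$ points. Since $m\ge5$, we can choose $z$ to be first in neither $a$ nor $b$. Thus, in all cases, $u$ strictly beats every third candidate under both $a$ and $b$. ∎

For odd $n$, the first $n-3$ votes can instead be mutually reversed pairs. So the lemma also holds for any information set containing all states obtained by changing two votes in a poll made of reversed pairs. Our lower bounds therefore apply to distance-based beliefs around such a poll, whenever the radius allows two votes to change.

## Finding Dominating Votes

We begin with the upper bounds that our constructions will match.

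**Proposition 4.** *Under $\mathcal H^{all}$, every vote of depth $0$ is undominated. Whether a vote of depth $d$ is undominated can be decided in time $O(m^2)$ for $d=1$, and in time $2^{O(\sqrt{dm})}$ for any $d\ge1$.*

*Proof.* At depth $0$ the favorite cannot climb.

At depth $1$, the climbers in a dominating vote are $c_1,\dots,c_j$ for some $j$, and each climbs by one position. Cut $a$ immediately above every candidate that does not climb. Nobody crosses a cut upward, so nobody crosses one downward. Each piece consists of one non-climber followed by climbers, and the non-climber must end up last in its piece. Thus $j$ determines the new vote. We try every $j$ and check (1).

At depth $d$, the absolute values of the negative shifts form a partition of an integer $\ell\le dm$. The positive shifts form another partition of $\ell$. By (1), these two partitions determine $\delta$. An integer $\ell\ge1$ has fewer than $\exp(\pi\sqrt{2\ell/3})$ partitions (Apostol 1976, Chapter 14). We enumerate all pairs of partitions and check whether they yield a vote $a-\delta$. ∎

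A graph is *upward closed* if its vertices can be listed as $v_1,\dots,v_m$ so that a vertex adjacent to $v_j$ is also adjacent to every $v_i$ with $i<j$, other than itself. Among such graphs, only large cliques can cause hardness.

**Proposition 5.** *If $H_1,\dots,H_k$ are upward closed and have no clique of more than $\omega$ vertices, then whether a vote is undominated can be decided in time $k\,m^{\omega+O(1)}$.*

*Proof.* Consider one level. If $\{v_i,v_j\}$ is an edge with $i<j$, then applying upward closure twice shows that $\{v_1,\dots,v_i,v_j\}$ is a clique. Hence $i\le\omega-1$, and the graph has a vertex cover of size at most $\omega-1$. Find one by exhaustive search.

Enumerate the new positions of the candidates in the cover, together with an edge on which the inequality of Lemma 1 is to be strict. Check the inequalities inside the cover. Each remaining inequality restricts the position of a single candidate, so bipartite matching decides whether the vote can be completed. ∎

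This covers the stars that Lev et al. use for the $T$-pragmatist heuristic.

## Encoding a Formula in One Vote

By (1), the preference order is our only means of constraining a dominating vote. We first build votes in which any improvement determines the shifts of all candidates outside a chosen set. We then encode a formula in the freedom that remains.

### Layouts

**Definition 1.** A *$d$-track* is a progression $\{p,p+d,\dots,t\}$ of integers with $t>p$. Its *source* is $p$ and its *target* is $t$. A *$d$-layout* of width $L$ is a family of disjoint $d$-tracks in $\{0,\dots,L-1\}$, together with a list of their sources.

A *routing* is a bijection $\rho$ from the sources to the targets whose *lengths* $\rho(p)-p$ are at least $d$ and are nondecreasing along the list.

Intuitively, all candidates on a track except its source will climb by $d$. This evicts the sources and vacates the targets. A source may then move to the target of any track, not only its own.

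**Lemma 6.** *Given $d\ge2$ and a $d$-layout of width $L$, one can construct a preference and a vote of depth $d$ on $m=L+3d+2$ candidates, in time polynomial in $m$, such that the vote is dominated under $\mathcal H^{all}$ if and only if the layout has a routing.*

*Proof.* Name each candidate by its position in the vote $a$. Translate the layout into $[3d+1,3d+L]$. Add the track $\{0,d\}$ and the tracks $\{p,p+d\}$ for $d+1\le p\le2d$.

Call all sources *rivals*, all other points on tracks *friends*, and the remaining candidates *bystanders*. The bystanders include $1,\dots,d-1$ and $m-1$. The voter prefers friends to bystanders, and bystanders to rivals. Within these classes we require the following, and complete the preference arbitrarily.

- The best friend is $d$, and the worst friend is $2d+1$.
- The best bystander is $1$, and the worst bystander is $m-1$.
- The rivals, from best to worst, are $0,d+1,\dots,2d$, followed by the original sources in the order of their list.

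The favorite is $d$, so $a$ has depth $d$.

Given a routing, shift the friends by $-d$, the bystanders by $0$, the added sources by $d$, and the original sources by their lengths. The friends fill the track points that are not targets, and the rivals fill the targets. This gives a vote satisfying (1).

Conversely, suppose that $\delta$ satisfies (1). Recall that $\delta(d)<0$ and that all shifts are at least $-d$.

1. Candidate $m-1$ is last, so $\delta(m-1)\le0$. By (1), only rivals can drop.
2. Candidate $d$ enters $[0,d-1]$, so some candidate leaves this interval. Its only rival is $0$. Hence $\delta(0)\ge d$, and by (1) every rival has shift at least $d$.
3. In particular, $d+1$ leaves $[0,d+1]$, so some candidate $p\ge d+2$ enters this interval. We have $p\le2d+1$, and $p$ is not a rival. Thus $p=2d+1$ and $\delta(2d+1)=-d$. By (1), every friend has shift $-d$.
4. Candidate $d$ now occupies position $0$, so $\delta(1)\ge0$. Together with step 1 and (1), this gives every bystander shift $0$.

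The positions left for the rivals are exactly the targets. The $d+1$ added targets precede every original source, so they are taken by the $d+1$ added sources. The shifts of the original sources form a routing. ∎

We will build layouts from *blocks*: disjoint intervals such that each track lies within one of them.

**Observation 7.** *A routing maps the sources of each block onto the targets of that block.*

Indeed, lengths are positive, so the sources of the last block use up its targets. We remove that block and repeat.

### Selections

Let $\varphi$ be a CNF formula with $N$ clauses, each containing three literal occurrences. We construct a set of *items* and partition it in two ways: into *groups*, and into ordered *chains*. Consistency of each variable is enforced by the standard cycle of implications (Tovey 1984).

- Each clause gives a group of three items, one for each of its occurrences.
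- A variable with $\ell\ge1$ occurrences gives the groups $\{P_i,Q_i\}$ for $i\in\mathbb Z_{2\ell}$. For $0\le i<\ell$, it gives the chains $(P_{2i},P_{2i+1})$ and $(Q_{2i+2},Q_{2i+1})$.
- Number the occurrences of this variable $0,\dots,\ell-1$. The item of occurrence $i$ is put at the front of $(P_{2i},P_{2i+1})$ if the occurrence is positive, and at the front of $(Q_{2i+2},Q_{2i+1})$ otherwise.

There are $7N$ groups and $6N$ chains. Each chain has at most three items, and an item belonging to a triple is always first in its chain.

A *selection* picks one item from each group. It is *closed* if, whenever a selected item has a successor in its chain, that successor is also selected.

**Lemma 8.** *A closed selection exists if and only if $\varphi$ is satisfiable.*

*Proof.* In a closed selection, $P_{2i}$ forces $P_{2i+1}$. In turn, $P_{2i+1}$ excludes $Q_{2i+1}$, hence excludes $Q_{2i+2}$, and so forces $P_{2i+2}$. For each variable, therefore, either all the $P_i$ or all the $Q_i$ are selected. Set the variable to true in the first case and to false in the second. The selected occurrence in each clause is then true.

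Conversely, given a satisfying assignment, select all the $P_i$ of true variables, all the $Q_i$ of false variables, and one true occurrence from each clause. ∎

Both of our reductions represent selections in the same way. Number the chains $1,\dots,6N$, give chain $j$ an integer *base* $B_j$, and fix $h\in\{6,7,8\}$. An item $x$ preceded by $i$ items in chain $j$ receives a *nominal length*
$$\lambda(x)\in\{B_j+3i,\ B_j+3i+1,\ B_j+3i+2\}.\tag{2}$$
In particular, $B_j\le\lambda(x)\le B_j+8$.

Each group receives an integer *anchor* $t$. Its items $x$ have the sources $t-\lambda(x)$. Its targets are $t$ and $t+h$, and a triple has a third target $t-\gamma$ for some $\gamma>0$. A *local matching* matches the sources of every group bijectively to that group's targets. It *selects* the items sent to the targets $t+h$.

**Lemma 9.** *The lengths of a local matching are nondecreasing along every chain if and only if its selection is closed.*

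*Proof.* Let $y$ be the successor of $x$. By (2), $1\le\lambda(y)-\lambda(x)\le5<h$. The length of $x$ is $\lambda(x)+h$ if $x$ is selected, and at most $\lambda(x)$ otherwise. Since $y$ belongs to a pair, its length is $\lambda(y)+h$ if it is selected, and exactly $\lambda(y)$ otherwise. So $x$ is longer than $y$ precisely when $x$ is selected and $y$ is not. ∎

### Depth two

For $d=2$, only two tracks can run side by side. We fit a triple by splitting one of them, which requires nominal lengths on two different scales.

**Proposition 10.** *From $\varphi$ one can construct, in polynomial time, a preference and a vote of depth $2$ on $O(N^3)$ candidates, such that the vote is dominated under $\mathcal H^{all}$ if and only if $\varphi$ is satisfiable.*

*Proof.* Call one item in each triple *short*, and number the chains so that chains $1,\dots,N$ begin with the short items. Set $h=7$, $M=20N+20$, and
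$$B_j=\begin{cases}20j&\text{if } j\le N,\\ Mj&\text{if } j>N.\end{cases}$$

Write each group as $\{x,y\}$, or as $\{x,y,z\}$ with $z$ short. Using (2), make $\lambda(y)$ odd and the other nominal lengths even. A group with anchor $t$ gets a $2$-track from $t-\lambda(y)$ to $t+7$, and also the following.

- A pair gets a track from $t-\lambda(x)$ to $t$.
- A triple gets a track from $t-\lambda(x)$ to $t-\gamma$ and a track from $t-\lambda(z)$ to $t$, where $\gamma=\lambda(z)+2$.

In a triple we have $\gamma\le20N+4<\lambda(x)$, so these tracks are well defined and disjoint. Choose the anchors so that each group occupies its own block of width $O(N^2)$. List the sources chain by chain, following the order within each chain. The layout has width $O(N^3)$.

By Observation 7, a routing is a local matching. By Lemma 9, its selection is closed.

Conversely, take a closed selection. In each group, send the selected item to $t+7$. In a triple, send an unselected item of $\{x,y\}$ to $t-\gamma$. Send the remaining item to $t$. Since no short item goes to $t-\gamma$, the lengths in chain $j$ lie in
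$$[20j,\ 20j+15]\ \text{ if } j\le N,\qquad [M(j-1)+16,\ Mj+15]\ \text{ if } j>N.$$
These intervals are disjoint, increase with $j$, and lie above $2$. By Lemma 9, the lengths are also nondecreasing within each chain. So we have a routing.

Lemmas 6 and 8 complete the proof. ∎

### Depth three and above

To obtain the exponent $\sqrt{dm}$, we must run $\Theta(d)$ tracks side by side. The next lemma removes the need for sources and targets to have matching residues.

**Definition 2.** A *batch* is a pair $(X,Y)$ of nonempty sets of integers of equal size, called sources and targets, with $\min Y-\max X\ge d$. The elements of $X$ must be pairwise incongruent modulo $d$, and so must those of $Y$. The *span* of the batch is $\max Y-\min X$.

Given several batches, regarded as disjoint, and a list of all their sources, a *solution* is a bijection $X\to Y$ in each batch such that the lengths are nondecreasing along the list.

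**Lemma 11.** *From $r$ batches of span less than $W$ and a list of their sources, one can construct, in time polynomial in $rW$, a $d$-layout of width $3rW$ that has a routing if and only if the batches have a solution.*

*Proof.* Translate a batch into $[0,W)$, and note that $d<W$. Create three kinds of tracks.

- If $p\in X$ and $t\in Y$ are congruent modulo $d$, join them by a track.
- For each remaining $t\in Y$, take the track $\{t-d,t\}$. Call its source a *filler*. It lies in $[0,W)$.
- For each remaining $p\in X$, take the track from $p$ to the congruent point of $[2W,2W+d)$. Call its target *far*.

These tracks have different residues, so they are disjoint. There are as many fillers as far targets, and we fix a bijection between them. A move to a far target has length greater than $W$, while a move to $Y$ has length less than $W$.

Give each batch its own block of width $3W$. Append the fillers of all batches to the list, in nondecreasing order of their lengths under the fixed bijections. A solution together with these bijections is then a routing.

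Conversely, a routing stays within blocks by Observation 7. If an original source takes a far target, then some filler in the same block takes a target in $Y$. That filler is later in the list and has a smaller length, which is impossible. So the routing restricts to a solution. ∎

Several groups will now share a batch. To stop them from using one another's targets, we separate the chains by *markers*, which are extra sources whose lengths are forced.

**Proposition 12.** *There is an absolute constant $K\in\mathbb N$ with the following property. Given $\varphi$ and integers $d\ge3$ and $m\ge K(N+d)^2/d$, one can construct, in time polynomial in $m$, a preference and a vote of depth $d$ on $m$ candidates, such that the vote is dominated under $\mathcal H^{all}$ if and only if $\varphi$ is satisfiable.*

*Proof.* Set $\gamma=1$, and $B_j=2d+20j$ for $1\le j\le6N+1$. Three consecutive integers have distinct residues modulo $d$. We can therefore choose $h\in\{6,7,8\}$ so that $-1,0,h$ are pairwise incongruent. For the same reason, we can choose the nominal lengths (2) to be pairwise incongruent within each group. Let $q=\lceil d/50\rceil$, so that $50(q-1)<d$.

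*Batches of groups.* Divide the groups into $\lceil7N/q\rceil$ sets of at most $q$ groups. Within each set, choose anchors from $\{0,\dots,d-1\}$ one at a time, so that:

- any two anchors have circular distance greater than $20$ modulo $d$;
- all sources are pairwise incongruent modulo $d$.

Each earlier group excludes at most $41$ values by the first condition and at most $9$ by the second. Since $50(q-1)<d$, a choice always exists.

The targets of a group with anchor $t$ lie in $[t-1,t+8]$. By the first condition and the choice of $h$, all targets in the set are pairwise incongruent. Every target is at least $-1$, and every source is at most $-d-1$. Thus each set forms a batch.

*Batches of markers.* For $1\le j\le6N+1$, create a marker $\mu_j$ with source $j$, and a target $j+B_j-1=2d+21j-1$. Divide the indices into $\lceil(6N+1)/q\rceil$ runs of at most $q$ consecutive values.

Within a run, two sources or two targets differ by a positive amount of at most $21(q-1)<d$. The least target exceeds the greatest source by at least $B_1-q\ge d$. Thus each run forms a batch.

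List the sources as
$$\mu_1,\ \text{chain }1,\ \mu_2,\ \text{chain }2,\ \dots,\ \text{chain }6N,\ \mu_{6N+1}.$$

*From a closed selection to a solution.* Take a local matching with this selection, and give each $\mu_j$ the length $B_j-1$. The lengths in chain $j$ are nondecreasing by Lemma 9. They lie in $[B_j-1,B_j+16]$, and hence between the lengths of $\mu_j$ and $\mu_{j+1}$.

*From a solution to a closed selection.* In a batch of markers, the sources increase along the list and the lengths do not decrease. So the assigned targets increase as well. The bijection therefore preserves order, and $\mu_j$ has length $B_j-1$.

It follows that each item of chain $j$ has length in $[B_j-1,B_j+19]$. If its anchor is $t$, it lands in $[t-9,t+19]$. Every other anchor in its batch differs from $t$ by at least $21$, so the other groups' targets are at most $t-13$ or at least $t+20$. Hence the items follow a local matching, whose selection is closed by Lemma 9.

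*Size.* There are $O(1+N/d)$ batches, each of span $O(N+d)$. Lemma 11 gives a layout of width $L=O((N+d)^2/d)$. Choose $K$ so that $L+3d+2\le K(N+d)^2/d$ always holds. Increasing the width does not affect routings, so we may take it to be $m-3d-2$. Lemmas 6 and 8 complete the proof. ∎

## The Complexity of Being Undominated

We can now answer the question of Lev et al.

**Theorem 13.** *Given a pivot graph structure, a strict preference and a Borda vote, it is coNP-complete to decide whether the vote is undominated. Restricted to $\mathcal H^{all}$ and votes of a fixed depth $d$, the problem is in P if $d\le1$ and is coNP-complete if $d\ge2$.*

*Proof.* A dominating vote can be verified by Lemma 1, so the problem is in coNP. The cases $d\le1$ follow from Proposition 4. Propositions 10 and 12 reduce unsatisfiability of 3-CNF formulas to the cases $d=2$ and $d\ge3$, respectively. ∎

For the running time we use the following consequence of ETH: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001).

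Let $\varepsilon=1/(4K)$. Call an integer function $d(m)$ *regular* if it is computable in time polynomial in $m$ and, for all $m$ from some $m_0$ on,
$$3\le d(m)\le\varepsilon m\qquad\text{and}\qquad d(m+1)\le2d(m).$$
Examples are every constant $d\ge3$, the functions $\lfloor m^\theta\rfloor$ for rational $0<\theta<1$, and $\lfloor\varepsilon m\rfloor$.

**Theorem 14.** *Assume ETH, and let $d(m)$ be regular. Under $\mathcal H^{all}$, undominated Borda votes of depth $d(m)$ can be recognized in time $2^{O(\sqrt{d(m)m})}$, but not in time $2^{o(\sqrt{d(m)m})}$. With unrestricted depth, they can be recognized in time $2^{O(m)}$, but not in time $2^{o(m)}$.*

*Proof.* The upper bounds follow from Proposition 4. Given a formula with $N$ clauses, find the least $m\ge m_0$ with $d(m)m\ge4KN^2$, and write $d=d(m)$. For large $N$ we have $m>m_0$, so minimality gives
$$dm\le4\cdot d(m-1)\cdot(m-1)<16KN^2.$$
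Moreover, since $d\le\varepsilon m$,
$$K(N+d)^2\le2KN^2+2Kd^2\le\frac{dm}{2}+\frac{dm}{2}=dm.$$
Proposition 12 therefore applies, and produces in polynomial time an instance with $\sqrt{dm}=\Theta(N)$. An algorithm running in time $2^{o(\sqrt{dm})}$ would decide satisfiability in time $2^{o(N)}$. For unrestricted depth, take $d(m)=\lfloor\varepsilon m\rfloor$. ∎

### Equilibria and heuristics

For beliefs to *justify* a heuristic, Lev et al. require, among other things, that the heuristic keeps the current vote exactly when no undominated vote dominates it. Under Plurality, they observe that $\mathcal H^{all}$ justifies a very simple heuristic: change your vote only if it is for your worst candidate. Borda is unlikely to have an efficient counterpart.

**Corollary 15.** *Consider Borda with any fixed number $n\ge3$ of voters and a fixed tie-breaking order.*

1. *It is coNP-complete to decide whether a given vote is weakly undominated in the voting game.*
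2. *It is coNP-complete to decide whether a given profile is an OD equilibrium when all voters have beliefs $\mathcal H^{all}$.*
3. *Unless P = NP, no heuristic justified by $\mathcal H^{all}$ can decide in polynomial time whether to keep the current vote.*

*Proof.* Part 1 follows from Lemma 3 and Theorem 13.

For part 2, a voter and a dominating vote certify that a profile is not an equilibrium. For hardness, give one voter an instance from Theorem 13 and let the others vote truthfully. Their votes have depth $0$ and are undominated.

For part 3, dominance is a strict partial order on a finite set, so every dominated vote is dominated by an undominated one. A justified heuristic thus keeps exactly the undominated votes, and Theorem 13 applies. ∎

## Discussion and Future Directions

Pivot graphs make it easy to compare two votes, but unless P = NP this does not extend to recognizing undominated votes. The difficulty is present even for a voter with no information who ranks her favorite third. By contrast, a voter with utilities and pivot probabilities, as in Myerson and Weber (1993), finds an optimal Borda vote by sorting the candidates. Dispensing with probabilities asks less of the voter's knowledge, but it can ask much more computation of her.

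These are worst-case results with many candidates, and they concern checking a given vote. Under $\mathcal H^{all}$, finding *some* undominated vote is trivial, since the truthful vote is one.

Several questions remain. At depth exactly $2$, Proposition 10 excludes time $2^{o(m^{1/3})}$ under ETH, while our algorithm takes time $2^{O(\sqrt m)}$. We do not know whether Proposition 5 can be improved to a fixed-parameter algorithm in $\omega$. Finally, our tracks use the equal spacing of Borda scores, and it would be interesting to know which other scoring rules are hard on the complete pivot graph.
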